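# Combinatorial Capacity of a modReLU Layer: Tight VC-Dimension Bounds at Exponentially Small Margin for Every Semi-Algebraic Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

The modReLU activation divides by a square root. The counting arguments that give VC-dimension $O(WL\log W)$ for piecewise-linear networks with $W$ parameters and depth $L$ therefore do not apply to it. Altunören recently proved a bound of order $W^2\log W$, and we know of no subquadratic bound even for one hidden layer.

We show that for one hidden layer, any polynomial excess over $W$ can come only from inputs that lie doubly exponentially close to a decision boundary. With no restriction on the weights, such networks shatter at most $O(W\log(W\log(2/\delta)))$ points of the unit ball if the labels must survive input perturbations of size $\delta$. A matching construction shows that the correct order for modReLU is $W\log W$ throughout the range $2^{-W^{O(1)}}\le\delta\le W^{-3}$. For inputs with a bounded density no margin is needed, and uniform convergence holds with nearly linearly many samples.

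The upper bounds hold for every semi-algebraic activation. They persist, with the usual factor $L$, when the layer is followed by piecewise-linear layers and a fixed semi-algebraic readout. The proof replaces the units by rational functions of polynomial degree whose errors cancel whenever the units themselves cancel. The worst case at margin zero, and the case of several wide modReLU layers, remain open.

## 1 Introduction

Complex-valued networks often use activations that change the modulus of a signal and keep its phase. The standard example is modReLU [4, 21], whose active branch is $z\mapsto z+\beta z/|z|$. Square roots also appear in the cardioid activation, in the sigmoid $u/\sqrt{1+u^2}$, in normalization of small blocks, and in multiquadric radial basis functions. These activations are all semi-algebraic, and none is piecewise rational.

For piecewise-linear activations the VC-dimension is $O(WL\log W)$, and this is nearly tight [5]. Altunören [2] explained why that proof does not transfer to modReLU. Using auxiliary variables and quantifier elimination, he obtained the bound $O(W^2\log W)$ and asked whether it can be brought down to $O(WL\log W)$.

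**Where the extra factor comes from.** The difficulty is already present in one hidden layer. A sum of $U$ square roots can have algebraic degree $2^U$, and sign-counting bounds charge every parameter the logarithm of the degree. This costs a factor of order $U$, which can be comparable to $W$.

**Why ordinary approximation does not help.** One could try to approximate each unit by a rational function. As noted in [2], this calls for a margin. But it calls for a margin in the *output*, measured against the size of the weights, and unrestricted networks need not have one. A high-order difference quotient of nearly equal units has arbitrarily large output weights, even while its decision regions converge to a perfectly regular limit. No accuracy fixed in advance for the individual units is then sufficient.

We ask only for a margin in the *input*: the label should be constant on a ball of radius $\delta$ around each sample. The radius may be as small as $2^{-W^{100}}$ without changing the order of the bound. We then construct approximations whose error, on every linear combination of units, is small relative to that combination.

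**Contributions.**

- We bound the VC-dimension at margin $\delta$ by $O(WL\log(W\log(2/\delta)))$ for networks with an arbitrary semi-algebraic first layer, piecewise-linear later layers, and a fixed semi-algebraic readout (Theorem 2). The weights and the points are arbitrary. This covers all modReLU networks with one hidden layer, and deeper ones with boundedly many units after the first layer.

- For independent inputs with bounded densities, we bound the number of labelings realized by the whole class, with no margin condition (Theorem 3). Perturbing any sample by exponentially small noise is enough.

- We show that one hidden modReLU layer attains order $W\log W$ at inverse-polynomial margin (Proposition 1).

- We prove a growth estimate for sums of algebraic functions whose exponent is polynomial in the number of summands and uniform in their coefficients (Lemma 2).

## 2 Preliminaries

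**Notation.** We identify $\mathbb C^d$ with $\mathbb R^D$, where $D=2d$. Logarithms in bounds are to base 2. Labels use $\operatorname{sign}(t)=+1$ for $t\ge0$ and $-1$ otherwise. The three-valued sign is written $\operatorname{sgn}$.

**VC-dimension at a margin.** A classifier $h:\mathbb R^D\to\{\pm1\}$ is *$\delta$-stable* at $x$ if it is constant on the closed ball of radius $\delta$ around $x$. Let $\operatorname{VCdim}_\delta(\mathcal H)$ be the largest number of points in the unit ball on which every labeling is realized by some $h\in\mathcal H$ that is $\delta$-stable at all of them. This is the VC-dimension of a partial concept class in the sense of [1].

**Semi-algebraic sets.** A set is semi-algebraic if it is a finite Boolean combination of polynomial sign conditions. A function is semi-algebraic if its graph is. Besides basic dimension theory, we use three facts from [6].

- **(F1)** In a semi-algebraic family of functions of one variable, the number of discontinuities is uniformly bounded.
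- **(F2)** In a semi-algebraic family of sets, the relation "two points lie in the same connected component of a fiber" is semi-algebraic. This follows from Hardt's triviality theorem.
- **(F3)** Consider a formula with a bounded number of quantifier blocks, at most $N$ variables, and at most $N$ polynomials of bounded degree. It is equivalent to a quantifier-free formula with $2^{N^{O(1)}}$ polynomials of degree $2^{N^{O(1)}}$ [6, Theorem 14.16].

**Theorem 1 (Warren [23]; Goldberg–Jerrum [10]).** *Any $s\ge1$ real polynomials of degree at most $\Delta\ge1$ in $N$ variables realize at most $(8es\Delta)^N$ vectors of three-valued signs.*

We also use Landau's theorem [8, Chapter XII]: if $g$ is holomorphic on a disc with center $t$ and radius $r$, its image contains an open disc of radius $r|g'(t)|/16$.

**The networks.** Fix three functions:

- a semi-algebraic activation $\sigma:\mathbb R^k\to\mathbb R$;
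- a piecewise-linear activation $\mu:\mathbb R\to\mathbb R$ with finitely many pieces;
- a semi-algebraic readout $\chi:\mathbb R^b\to\mathbb R$.

None of them need be continuous. Unless stated otherwise, constants depend only on $\sigma,\mu,\chi$.

Put $\psi(x)=(1,x,|x|^2)$. The last coordinate serves only to include radial basis functions. The first hidden layer computes
$$\phi_j(x)=\sigma(A_j\psi(x)),\qquad A_j\in\mathbb R^{k\times(D+2)},\quad j=1,\dots,U.$$
It is followed by $L-2\ge0$ fully connected layers with activation $\mu$, then by an affine map to $\mathbb R^b$, and finally by $\chi$. All weights and biases are trainable and form a vector $\theta\in\mathbb R^W$. Write $F_\theta$ for the output and $\mathcal H=\{\operatorname{sign}F_\theta:\theta\in\mathbb R^W\}$. Note that $W\ge2$ and $D,U,L\le W$.

**modReLU as a special case.** Set $\sigma_{\rm modR}(z;\beta)=\max(|z|+\beta,0)\,z/|z|$, with value $0$ at $z=0$, and take
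$$\sigma(u_1,u_2,u_3)=\Re\,\sigma_{\rm modR}(u_1+iu_2;u_3).$$
Since $\Im\sigma_{\rm modR}(z;\beta)=\Re\sigma_{\rm modR}(-iz;\beta)$, one complex unit is a pair of $\sigma$-units. Up to a constant factor in $W$, our model therefore contains:

- every modReLU network with one hidden layer, classifying by the real part, the modulus, or a phase sector of its output;
- a modReLU layer followed by any number of split-ReLU layers of any widths;
- every modReLU network with boundedly many units after the first hidden layer.

In the last case, the second-layer pre-activations and the remaining parameters are passed to $\chi$ as affine outputs, and $\chi$ evaluates the rest of the network.

**Test polynomials.** Fix a threshold $\vartheta\in\mathbb R$. The condition $\chi(g)\ge\vartheta$ is decided by the signs of finitely many fixed polynomials in $(g,\vartheta)$. Let $q\ge1$ bound their degrees.

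Assign a linear piece to each $\mu$-unit, counting breakpoints as pieces. Every later pre-activation and every affine output then becomes an affine function of $\phi=(\phi_1,\dots,\phi_U)$. The *test polynomials* are the pre-activations minus the breakpoints, together with the polynomials that decide $\chi\ge\vartheta$, taken over all assignments.

There are $2^{O(W)}$ test polynomials. Each has degree at most $q$ in $\phi$, with coefficients that are polynomials of degree $O(L)$ in $\theta$. The label $\operatorname{sign}(F_\theta(x)-\vartheta)$ is found in $L-1$ rounds. Each round asks for the three-valued signs at $\phi(x)$ of $O(W)$ test polynomials, selected by the earlier answers.

## 3 VC-dimension upper bound

**Proof strategy.** We evaluate the units at one random base point and treat the resulting $O(U)$ algebraic values as extra parameters. The base point is shared by all samples, so this costs only $O(W)$ variables.

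On the line from the base point to a sample, the units lie in a space of functions of polynomial dimension. Every member of this space behaves locally like a polynomial of low degree, whatever cancellation occurs in it. We carry Taylor coefficients along the line by linear maps that are rational in the parameters. Linearity makes the errors cancel along with the units. The margin lets us stop at a point near the sample where the error cannot change any relevant sign.

**Theorem 2 (Capacity at margin $\delta$).** *There is a constant $C$ with the following property. Let $x_1,\dots,x_m$ lie in the unit ball, let $\vartheta_1,\dots,\vartheta_m\in\mathbb R$, and let $0<\delta\le1$. Then there is a set $\mathcal L\subseteq\{\pm1\}^m$ with*
$$|\mathcal L|\le\big(mW\log(2/\delta)\big)^{CWL}$$
*such that, for every $\theta\in\mathbb R^W$, some $\ell\in\mathcal L$ satisfies $\ell_i=\operatorname{sign}(F_\theta(x_i)-\vartheta_i)$ at every index $i$ for which $\operatorname{sign}(F_\theta-\vartheta_i)$ is $\delta$-stable at $x_i$. In particular,*
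$$\operatorname{VCdim}_\delta(\mathcal H)=O\big(WL\log(W\log(2/\delta))\big).$$

### 3.1 Algebraic representation along a line

On a line in input space, a first-layer unit has the form
$$\varphi_\omega(t)=\sigma(u_0+tu_1+t^2u_2),\qquad \omega=(u_0,u_1,u_2)\in\mathbb R^{3k}.$$

**Lemma 1 (One unit on one line).** *There is an integer $C_0$ for which the following objects exist.*

- *For every $u\in\mathbb R^k$, a set $Y(u)\subset\mathbb C$ of at most $C_0$ points.*
- *For every $\omega$, a set $\Sigma_\omega\subset\mathbb C$ of at most $C_0$ points, a polynomial $Q_\omega(t,y)$ of degree at most $C_0$ and of degree $\nu\ge2$ in $y$, and a $\nu\times\nu$ matrix $B_\omega(t)$.*

*They have these properties.*

**(a)** *Off $\Sigma_\omega$, the polynomial $Q_\omega(t,\cdot)$ has $\nu$ distinct roots, locally holomorphic in $t$. We call them the* branches *of $\omega$. The constant $1$ is a branch. So is $\varphi_\omega$, on any real interval disjoint from $\Sigma_\omega$.*

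**(b)** *At a real $t\notin\Sigma_\omega$, the values of all branches lie in $Y(u_0+tu_1+t^2u_2)$.*

**(c)** *For each branch $y$, the vector $(1,y,\dots,y^{\nu-1})^{\mathsf T}$ solves $X'=B_\omega X$.*

**(d)** *The space $\mathbb R^{3k}$ has a finite partition into semi-algebraic cells. On each cell, $\nu$ is constant and $Q_\omega$ is a polynomial in $(\omega,t,y)$. Moreover, $B_\omega$ is a polynomial matrix in $(\omega,t)$ divided by a polynomial that does not vanish when $t\notin\Sigma_\omega$.*

**Proof.** Describe the graph of $\sigma$ by sign conditions on polynomials $p_1(u,y),\dots,p_r(u,y)$, and include $y$ and $y-1$ among them. Let $Y(u)$ consist of the complex roots of those $p_l(u,\cdot)$ that are not identically zero. Then $\sigma(u)\in Y(u)$, because otherwise the graph would contain a vertical segment.

Let $P_\omega(t,y)$ be the product of those $p_l(u_0+tu_1+t^2u_2,y)$ that are not identically zero in $(t,y)$. Let $Q_\omega$ be its squarefree part over $\mathbb R(t)$, with denominators cleared. Euclid's algorithm with pseudo-division computes $Q_\omega$ by boundedly many ring operations and zero tests on coefficients. The outcomes of all the zero tests define the cells.

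Put into $\Sigma_\omega$ the zeros of the leading $y$-coefficients of $P_\omega$ and $Q_\omega$, the zeros of the discriminant of $Q_\omega$, and the discontinuities of $\varphi_\omega$. By (F1), this is a set of bounded size. Off this set, $P_\omega(t,\cdot)$ is nonzero and has the same roots as $Q_\omega(t,\cdot)$. A continuous choice among distinct roots is a single branch. This proves (a) and (b).

Finally, every branch satisfies $y'=-\partial_tQ_\omega/\partial_yQ_\omega$. Invert $\partial_yQ_\omega$ modulo $Q_\omega$ using the resultant, and reduce each $(y^l)'$ modulo $Q_\omega$. This produces $B_\omega$. The only divisions are by the leading coefficient and the discriminant, which proves (c) and (d). ∎

### 3.2 A growth estimate that survives cancellation

Fix $\omega_1,\dots,\omega_U$ and put $\Sigma_0=\bigcup_j\Sigma_{\omega_j}$. On a disc disjoint from $\Sigma_0$, let $E$ be the complex span of all products of $q$ branches of these units. Since $1$ is a branch, $E$ contains every polynomial of degree at most $q$ in the branches.

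By analytic continuation, $n=\dim E$ does not depend on the disc, and $n\le(C_0U)^q$. For $f$ holomorphic near $t$, define its *jet* at scale $\rho$, and the norm of that jet, by
$$\big(\rho^lf^{(l)}(t)/l!\big)_{0\le l<n},\qquad \|f\|_{t,\rho}=\max_{0\le l<n}\rho^l|f^{(l)}(t)|/l!.$$

**Lemma 2 (Uniform growth).** *There is an integer $K=W^{O(1)}$, with $K\ge2$ and independent of the $\omega_j$, such that $n\le K$ and the following holds. There is a set $\Sigma\supseteq\Sigma_0$ of at most $K$ points such that, whenever $\operatorname{dist}(t,\Sigma)\ge K\rho$,*
$$\max_{|t'-t|\le\rho}|f(t')|\le e^2(2n)^n\,\|f\|_{t,\rho}\qquad\text{for all } f\in E.\tag{1}$$
*In particular, taking the jet at $t$ is an isomorphism $E\to\mathbb C^n$.*

**Proof.** *Step 1: Wronskians with few continuations.* Work with germs at a point outside $\Sigma_0$. Group the spanning products into blocks, one for each $q$-tuple of units. List them block by block, and delete each one that is a linear combination of its predecessors. This leaves a basis $f_1,\dots,f_n$. Let $w_l$ be the Wronskian of $f_1,\dots,f_l$, and let $w_0=1$.

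Continuation around a loop in $\mathbb C\setminus\Sigma_0$ permutes the branches of each unit. Its $(C_0!)$-th power is therefore the identity. It preserves the span of all blocks preceding the block of $f_l$, and its determinant on that span is a $(C_0!)$-th root of unity. It acts on the block of $f_l$ in one of at most $(C_0!)^q$ ways. Hence $w_l$ has at most $(C_0!)^{q+1}=O(1)$ distinct continuations.

*Step 2: valency.* By Cauchy's bound on roots, each branch is $O(|t-s|^{-C_0})$ near $s\in\Sigma_0$ and $O(|t|^{C_0})$ near infinity. Here the implied constants may depend on the $\omega_j$, but the exponents do not. By Cauchy's estimates for derivatives, every continuation of $w_l$ obeys the same bounds with exponent $n(qC_0+n)$.

The elementary symmetric functions of these continuations are single-valued and have polynomial growth at each singular point. They are therefore rational. Clearing denominators gives a polynomial
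$$R_l(t,w)=d_l(t)\prod_{\widetilde w}\big(w-\widetilde w(t)\big),$$
where $\widetilde w$ runs over the continuations of $w_l$. Its degree in $t$ is at most some integer $p=O(n^2U)$, with $p\ge1$.

No continuation vanishes identically, so $R_l(t,0)\not\equiv0$. Let $\Sigma$ consist of $\Sigma_0$ and the zeros of all the $R_l(t,0)$. If $w_l$ is nonconstant, then $R_l(\cdot,w)\not\equiv0$ for every $w$. Thus, on a disc disjoint from $\Sigma$, any continuation of $w_l$ has no zeros and either is constant or takes each value at most $p$ times.

On such a disc, the image of a holomorphic logarithm of $w_l$ contains no disc of radius greater than $\pi p$. A larger disc would contain $p+1$ points that differ by multiples of $2\pi i$. Landau's theorem gives
$$|w_l'(t)/w_l(t)|\le16\pi p/\operatorname{dist}(t,\Sigma).\tag{2}$$
Choose $K=W^{O(1)}$ that exceeds $n$, $|\Sigma|$ and $32\pi p+1$ for all choices of the $\omega_j$.

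*Step 3: a triangular system.* Translate and rescale so that $t=0$ and $\rho=1$. Put
$$g_l=\frac{w_l'}{w_l}-\frac{w_{l-1}'}{w_{l-1}}.$$
By (2), $|g_l|\le1$ on the closed unit disc. Hence the Taylor coefficients of $g_l$ have modulus at most $1$.

For $f\in E$, let $f^{[l]}$ be the Wronskian of $f_1,\dots,f_l,f$ divided by $w_l$. The classical Wronskian factorization [18] reads
$$f^{[0]}=f,\qquad f^{[l]}=(f^{[l-1]})'-g_lf^{[l-1]},\qquad f^{[n]}=0.$$
Indeed, both sides of the middle identity are monic operators of order $l$ that annihilate $f_1,\dots,f_l$.

Suppose the Taylor coefficients of $f^{[l-1]}$ of index at most $n-l$ have modulus at most $a$. The recursion then bounds those of $f^{[l]}$ of index at most $n-l-1$ by $2na$. By induction, $|f^{[l]}(0)|\le(2n)^l\|f\|_{0,1}$ for $l<n$.

The vector $V=(f^{[0]},\dots,f^{[n-1]})$ satisfies $\|V'\|_\infty\le2\|V\|_\infty$ on the unit disc. Grönwall's inequality along radii proves (1). ∎

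### 3.3 Rational continuation

A *chain* is a sequence $(t_a,\rho_a)_{a=0}^M$ of complex points and positive radii with
$$|t_{a+1}-t_a|\le\tfrac14\min(\rho_a,\rho_{a+1}),\qquad \tfrac12\le\rho_{a+1}/\rho_a\le2.$$
It is *clear* if $\operatorname{dist}(t_a,\Sigma)\ge K\rho_a$ for all $a$. Members of $E$ continue analytically along a clear chain. We write $\|f\|_a=\|f\|_{t_a,\rho_a}$.

Given $0<\varepsilon\le1$, set
$$H=e^2(16K)^K,\qquad \eta=\frac{(\varepsilon/3)^K}{4H},\qquad \Lambda=\Big\lceil\log\big((2H)^{3M+3}\eta^{-K}\big)\Big\rceil.\tag{3}$$
For $\xi\in[0,1]$, put $t_*=t_M+\eta\rho_M\xi$.

For $a<M$, define a linear map $\widetilde S_a$ on jets as follows. Take the member of $E$ with the given jet at $t_a$, form its Taylor polynomial of degree $\Lambda$ there, and return the jet of that polynomial at $t_{a+1}$. Define $\widetilde S_M$ in the same way, but return the value of the polynomial at $t_*$. Finally, let $T_\xi f$ be the result of applying $\widetilde S_M\cdots\widetilde S_0$ to the jet of $f$ at $t_0$. The functional $T_\xi:E\to\mathbb C$ is linear.

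**Lemma 3 (Rational evaluation with small relative error).** *Suppose the chain is clear.*

**(a)** *For each $f\in E$, and all $\xi$ outside a set of measure at most $2K\varepsilon$,*
$$|T_\xi f-f(t_*)|\le\tfrac12|f(t_*)|.$$

**(b)** *Fix the chain, $\xi$, and the cells containing the $\omega_j$. Then $n$ is determined by the signs of at most $K$ real polynomials in the $\omega_j$, of degree $(W\Lambda)^{O(1)}$.*

**(c)** *Fix $n$ as well, and let $y_j$ be a branch of $\omega_j$. The values of $T_\xi$ on the monomials of degree at most $q$ in $y_1,\dots,y_U$ are given by fixed rational functions of the $\omega_j$ and the initial values $y_j(t_0)$. These functions have complex coefficients, degree $(W(M+1)\Lambda)^{O(1)}$, and a common denominator that is nonzero under the stated conditions.*

**Proof.** (a) The case $f=0$ is trivial, so normalize $\|f\|_M=1$. Let $S_a$ be the exact counterpart of $\widetilde S_a$, with no truncation.

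For $g\in E$, estimate (1) bounds the Taylor remainder on $|t-t_a|\le\rho_a/2$ by $2^{-\Lambda}e^2(2n)^n\|g\|_a$. Apply Cauchy's estimates on the disc of radius $\rho_a/4$ around $t_{a+1}$, which costs at most a factor $8^n$. In the maximum norm this gives
$$\|S_a\|\le H,\qquad\|S_a-\widetilde S_a\|\le2^{-\Lambda}H.$$
The same bounds hold for the final evaluation $a=M$. The chain conditions are symmetric, so also $\|S_a^{-1}\|\le H$ for $a<M$. Hence $\|f\|_0\le H^M$. Telescoping the two products yields
$$|T_\xi f-f(t_*)|\le(M+1)\,2^{-\Lambda}(2H)^{M+1}H^M\le\eta^K.\tag{4}$$

It remains to bound $|f(t_*)|$ from below. By (1), $f(t_*)$ differs by at most $2H\eta^n$ from its Taylor polynomial of degree $n-1$ at $t_M$. Regard that polynomial as a function of $\xi$ and write it as $P(\xi)=c\prod_l(\xi-\xi_l)$. One of its coefficients has modulus at least $\eta^{n-1}$, so
$$|c|\prod_l(1+|\xi_l|)\ge\eta^{n-1}.$$
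Outside a set of measure $2K\varepsilon$, we have $|\xi-\xi_l|\ge\varepsilon$ for all $l$. For such $\xi$,
$$1+|\xi_l|\le2+|\xi-\xi_l|\le(3/\varepsilon)|\xi-\xi_l|.$$
Therefore $|P(\xi)|\ge(\varepsilon/3)^K\eta^{n-1}=4H\eta^n$, and $|f(t_*)|\ge2H\eta^n\ge2\eta^K$. Together with (4), this proves (a).

(b) The vectors in Lemma 1(c) form an invertible Vandermonde matrix. So the span of the branches of $\omega_j$ is the set of second coordinates of solutions of $X'=B_{\omega_j}X$. Take the solutions whose values at $t_a$ are the standard basis vectors. Products of $q$ of their second coordinates, over all units, span $E$.

Let $J$ be the matrix whose columns are the scaled Taylor coefficients of these products at $t_a$, through order $\Lambda$. Repeated differentiation of $X'=B_{\omega_j}X$, with Lemma 1(d), shows that the entries of $J$ are rational in the $\omega_j$. They have a nonvanishing common denominator, and all degrees are $O(U\Lambda)$.

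Write $J_l$ for the first $l$ rows of $J$, and note that $\Lambda\ge K$. By Lemma 2, both $J$ and $J_n$ have rank $n$. Thus $n$ is the largest $l\le K$ with $\det(J_lJ_l^*)\ne0$. Conjugation preserves degrees because the $\omega_j$ are real. Clearing denominators proves (b).

(c) The matrix that extends a jet of a member of $E$ to its first $\Lambda+1$ Taylor coefficients is
$$J\,J_n^*(J_nJ_n^*)^{-1}.$$
Each $\widetilde S_a$ is a constant matrix times this one, so it is rational of degree $O(KU\Lambda)$. With common denominators, degrees add under matrix multiplication. Finally, Lemma 1(c) expresses the initial jets of the monomials rationally in the $\omega_j$ and the $y_j(t_0)$, with degree $O(UK)$. ∎

### 3.4 Proof of the VC-dimension bound

**Random chains.** Choose independently and uniformly:

- a base point $z$ in the ball of radius $2$ in $\mathbb R^D$;
- a number $\tau\in[0,\delta/2]$;
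- a point $\zeta$ in the unit disc of $\mathbb C$;
- a number $\xi\in[0,1]$.

Put $r_i=|z-x_i|$ and $v_i=(z-x_i)/r_i$. Define $\omega_{ij}$ by expanding $A_j\psi(x_i+tv_i)$ in powers of $t$. Then $\omega_{ij}$ is linear in $\theta$, and $\phi_j(x_i+tv_i)=\varphi_{\omega_{ij}}(t)$. Let $\gamma_i$ be the path that runs straight from $r_i$ to $\zeta$ and then straight to $\tau$.

Set $\alpha=1/(40mKD)$ and $\lambda_0=\alpha\delta/8$. For $p\in\{r_i,\tau\}$ and $0\le\lambda\le1$, give the point $p+\lambda(\zeta-p)$ the radius
$$\rho=\frac{\alpha(\lambda+\lambda_0)}{2K}.$$
Subdivide both segments so that consecutive values of $\lambda+\lambda_0$ differ by a factor of at most $1+\alpha/(32K)$. Since $|\zeta-p|\le4$, this gives a chain along $\gamma_i$ from $t_0=r_i$ to $t_M=\tau$, with
$$M=O\big(K\alpha^{-1}\log(1/\lambda_0)\big).$$
These chains do not depend on $\theta$.

**The chains are usually clear.** Fix $\theta$ and $i$, and condition on $v_i$. This fixes the $\omega_{ij}$ and hence the set $\Sigma$ of Lemma 2. The conditional density of $r_i$ is $Dr^{D-1}/R^D$ on an interval $[0,R]$ with $R\ge1$, so it is at most $D$.

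For each $s\in\Sigma$, exclude the following events:

- $|s-r_i|<\alpha\delta$, which has probability at most $2D\alpha$;
- $|s-\tau|<\alpha\delta$, which has probability at most $4\alpha$;
- $\zeta$ lies within $\alpha$ of the line through $s$ and $r_i$, or of the line through $s$ and $\tau$, which has probability at most $4\alpha$.

Summed over all $s$ and $i$, the excluded probability is at most $mK(2D+8)\alpha\le1/4$.

Outside these events, the point $t=p+\lambda(\zeta-p)$ satisfies $|t-s|\ge\alpha\lambda$. If $\lambda\le\lambda_0$, it also satisfies $|t-s|\ge\alpha\delta-4\lambda_0=4\lambda_0$. In all cases $|t-s|\ge\alpha(\lambda+\lambda_0)/2=K\rho$, so all $m$ chains are clear.

**The signs are usually correct.** Assume the chains are clear. Let $y_{ij}$ be the branch that agrees with $\varphi_{\omega_{ij}}$ near $\tau$, continued backwards along $\gamma_i$. Define the test point $x_i'=x_i+t_*v_i$. Since $0\le t_*\le\delta$ and the interval $[\tau,t_*]$ avoids $\Sigma$,
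$$|x_i'-x_i|\le\delta,\qquad y_{ij}(t_*)=\phi_j(x_i').$$

Apply Lemma 3(a) to $P(y_{i1},\dots,y_{iU})$, for every $i$ and every test polynomial $P$ belonging to $(\theta,\vartheta_i)$. There are $m2^{O(W)}$ such functions. For a suitable $\varepsilon=2^{-O(W)}/m$, the exceptional sets have total measure at most $1/4$. Outside them,
$$\operatorname{sgn}\Re\,T_\xi\big(P(y_{i1},\dots,y_{iU})\big)=\operatorname{sgn}P(\phi(x_i'))\quad\text{for all }i\text{ and }P.\tag{5}$$

Call $\theta$ *good* if all chains are clear and (5) holds. Each fixed $\theta$ is good with probability at least $1/2$. By (3), the numbers $M$ and $\Lambda$, and all degrees in Lemma 3, are at most
$$\Delta=\big(mW\log(2/\delta)\big)^{O(1)}.$$

**Counting the good parameters.** Now fix $z,\tau,\zeta,\xi$. Append to $\theta$ the real and imaginary parts of the elements of each $Y(A_j\psi(z))$, padding each list to length $C_0$. The result is a vector $\Theta$ of $O(W)$ real numbers. If $\theta$ is good, Lemma 1(b) shows that every initial value $y_{ij}(r_i)$ occurs in the $j$-th list. These lists do not depend on $i$.

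We partition the good parameters in three stages. Each stage uses polynomials in $\Theta$ that are fixed by the outcomes of the earlier stages.

1. *Cells and branches.* Record the cell of each $\omega_{ij}$ and which entry of the $j$-th list equals $y_{ij}(r_i)$. Parametrize $\gamma_i$ piecewise linearly by $[0,2]$. The set
$$\{(\lambda,y)\in[0,2]\times\mathbb C:\ Q_{\omega_{ij}}(\gamma_i(\lambda),y)=0\}$$
is a disjoint union of arcs, one for each branch. The value $y_{ij}(r_i)$ is the unique $y$ for which $(0,y)$ and $(2,\varphi_{\omega_{ij}}(\tau))$ lie in the same component. By (F2), this is one fixed semi-algebraic relation in $(\omega_{ij},r_i,\zeta,\tau,y)$. The stage is therefore decided by $O(mU)$ polynomials of bounded degree.

2. *Dimensions.* Record the dimension $n$ on each of the $m$ lines. By Lemma 3(b), this is decided by at most $mK$ polynomials of degree at most $\Delta$.

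3. *The remaining layers.* Run the $L-1$ rounds of sign queries at all test points together. By (5), linearity of $T_\xi$, and Lemma 3(c), each query asks for $\operatorname{sgn}\Re(G_1/G_2)$. Here $G_1,G_2$ are fixed complex polynomials in $\Theta$ of degree $O(\Delta+L)$, and $G_2\ne0$. This sign equals that of the real polynomial $\Re(G_1\overline{G_2})$. Each round uses $O(mW)$ such polynomials.

We have applied $L+1$ successive refinements. By Theorem 1, each multiplies the number of classes by at most $(mW\Delta)^{O(W)}$. Hence the good parameters produce at most $(mW\log(2/\delta))^{O(WL)}$ vectors $\big(\operatorname{sign}(F_\theta(x_i')-\vartheta_i)\big)_{i\le m}$. At every $\delta$-stable index, the label at $x_i'$ equals the label at $x_i$.

**Covering all parameters.** Each $\theta$ defines a partial labeling, whose entries are $+1$, $-1$, or "unstable". Choose one representative parameter for each of the at most $3^m$ partial labelings. Make $2m$ independent choices of $(z,\tau,\zeta,\xi)$.

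The probability that some representative is good for none of these choices is at most $3^m4^{-m}<1$. So there are $2m$ choices whose sets of label vectors together form the required $\mathcal L$.

If the points are shattered at margin $\delta$, then $2^m\le(mW\log(2/\delta))^{CWL}$. Since $L\le W$, this gives $m=O(WL\log(W\log(2/\delta)))$. ∎

### 3.5 Removing the margin for random inputs

A decision boundary can be made to pass through about $W$ prescribed points. For random inputs, it cannot come very close to more than that. To prove this we use quantifier elimination as in [2]. Its exponential losses are now harmless, because they affect only $\delta$.

**Theorem 3 (No margin condition).** *Let $X_1,\dots,X_m$ be independent random points of the unit ball, each with Lebesgue density at most $\kappa$, where $\kappa\ge2$. With probability at least $1-2^{-m}$, the whole class $\mathcal H$ realizes at most*
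$$(mW\log\kappa)^{O(WL)}$$
*labelings of these points. The same bound holds for the expected number of labelings.*

**Proof.** We may assume $m>W$. Let $\partial_\theta$ be the topological boundary of $\{F_\theta\ge0\}$. It is semi-algebraic, of dimension at most $D-1$.

Put $N=(W+1)D$. Let $Z_0\subset\mathbb R^N$ consist of the $(W+1)$-tuples of points that lie on a common $\partial_\theta$. Its dimension is at most $W+(W+1)(D-1)=N-1$, so it has measure zero. For $l\le N$, put
$$Z_l=Z_0+\big([-\delta,\delta]^l\times\{0\}^{N-l}\big).$$

Each $Z_l$ is defined by a formula with three quantifier blocks. The formula says that there exist $\theta$ and a shifted tuple such that, for every positive radius, each point of the tuple has points of both labels within that radius. Unit values are included in the last existential block. There are $W^{O(1)}$ variables and polynomials, of bounded degree.

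By (F3), every line meets $Z_l$ in at most $b_0=2^{W^{O(1)}}$ intervals, uniformly in $\delta$. Passing from $Z_l$ to $Z_{l+1}$ therefore adds length at most $2\delta b_0$ on each line parallel to the next axis. By Fubini's theorem,
$$\operatorname{vol}\big(Z_N\cap[-1,1]^N\big)\le N2^Nb_0\,\delta.$$

The probability that some $W+1$ distinct samples form a tuple in $Z_N$ is thus at most $(m\kappa)^{W+1}N2^Nb_0\delta$. This is at most $2^{-m}$ for a choice of $\delta$ with $\log(2/\delta)=(mW\log\kappa)^{O(1)}$.

Outside this event, every classifier in $\mathcal H$ is $\delta$-stable at all but at most $W$ samples. Its labeling then differs in at most $W$ places from a member of the set $\mathcal L$ of Theorem 2. There are at most $(m+1)^W|\mathcal L|$ such labelings. The exceptional event adds at most $1$ to the expectation. ∎

**Corollary 1 (Sample complexity).** *Suppose the input distribution is supported in the unit ball and has density at most $\kappa\ge2$. The labels may be arbitrary. For $0<\epsilon,p\le1/2$, a sample of size*
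$$O\!\left(\frac{WL\log\big(W\log(\kappa)/\epsilon\big)+\log(1/p)}{\epsilon^2}\right)$$
*ensures, with probability at least $1-p$, that the empirical and true errors of every $h\in\mathcal H$ differ by at most $\epsilon$.*

**Proof.** For $m\epsilon^2\ge2$, the Vapnik–Chervonenkis symmetrization inequality [22] bounds the failure probability by $4e^{-m\epsilon^2/8}$ times the expected number of labelings of $2m$ inputs. Apply Theorem 3. ∎

Uniform noise in a ball of radius $\varrho$ gives $\log\kappa=O(D\log(2D/\varrho))$. Noise of size $2^{-W^{O(1)}}$ therefore leaves the order of these bounds unchanged, whatever the unperturbed inputs are.

### 3.6 Lower bounds and comparison

The next construction uses the fact that unions of $R$ lines in the plane have VC-dimension of order $R\log R$; see Eisenstat [9]. We include an argument on a small grid because we need to control the margin.

**Proposition 1.** *For all sufficiently large $W$, there is a modReLU architecture on $\mathbb C^2$ with one hidden layer and at most $W$ real parameters whose VC-dimension at margin $W^{-3}$ is $\Omega(W\log W)$.*

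**Proof.** Put $R=\lfloor(W-2)/18\rfloor$, $N=8R$ and $I=\lceil\log N\rceil$. Consider the grid $G=\{0,\dots,I-1\}\times\{0,\dots,2N-1\}$ and the lines
$$v=au+c,\qquad a,c\in\mathbb Z,\quad0\le a<\lfloor N/I\rfloor,\quad0\le c<N.$$
Each line contains $I$ grid points. Draw $R$ of these lines independently and uniformly.

A draw passes through a given point with probability at most $1/N$. An undrawn line can have all its grid points covered only by $I$ different draws. This has probability at most $(R/N)^I\le N^{-3}$. There are at most $N^2$ lines, so with probability at least $1/2$ the covered subset of $G$ determines the set of drawn lines.

Each such subset comes from at most $R^R$ sequences of draws. The number of different covered subsets is therefore at least
$$\tfrac12\big(N\lfloor N/I\rfloor/R\big)^R=2^{\Omega(|G|)}.$$
By the Sauer–Shelah lemma [3], these subsets shatter $\Omega(|G|)=\Omega(W\log W)$ points.

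To realize them, define
$$g(s)=1-\sigma_{\rm modR}\big(s+\tfrac12;-\tfrac12\big)+\sigma_{\rm modR}\big(s-\tfrac12;-\tfrac12\big).$$
Then $g(0)=1$, and $g$ vanishes at every other integer. Place $(u,v)\in G$ at $x=(u,v)/(3N)$, which lies in the unit ball of $\mathbb C^2$. Use the network
$$F(x)=-\tfrac12+\sum_{(a,c)\text{ drawn}}\Re\,g\big(3N(x_2-ax_1)-c\big).$$
It has $2R$ hidden units and $18R+2\le W$ real parameters. On the grid, $|F|\ge1/2$, and $F$ is positive exactly at the covered points.

The map $\sigma_{\rm modR}(\cdot\,;-1/2)$ is the identity minus the projection onto a disc, so it is $1$-Lipschitz. Hence $F$ is $N^3$-Lipschitz. Since $N\le W/2$, all these labels are $W^{-3}$-stable. ∎

Combine Proposition 1 with Theorem 2. For every fixed $c>0$, the maximum over one-hidden-layer modReLU architectures with at most $W$ parameters satisfies
$$\max\operatorname{VCdim}_\delta=\Theta(W\log W)\qquad\text{uniformly for }2^{-W^c}\le\delta\le W^{-3}.$$

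## 4 Discussion and related work

**What a larger shattered set would require.** Suppose a one-hidden-layer class shatters $W^{1+\epsilon}$ points of the unit ball, for a fixed $\epsilon>0$ and large $W$. By Theorem 2, some labeling can then be realized only with a sample within distance $\exp(-\exp(\Omega(W^\epsilon)))$ of the decision boundary. At any margin described by polynomially many bits, one modReLU layer obeys the same $O(W\log W)$ bound as a real ReLU layer.

**Regression with unrestricted weights.** Consider those $F_\theta$ that are $R$-Lipschitz on the ball of radius $2$. This is a condition on the computed function alone. An output gap $\gamma$ gives stability at radius $\min(1,\gamma/(2R))$. Since Theorem 2 allows individual thresholds, the fat-shattering dimension of these functions on the unit ball, at scale $\gamma$, is
$$O\big(WL\log(W\log(2+R/\gamma))\big).$$

**Relation to earlier capacity bounds.** Goldberg and Jerrum [10] and Karpinski and Macintyre [12] give general bounds that need no margin. For a wide layer of square roots, these methods pay a factor polynomial in the number of units, as does the bound of [2]. Kratsios et al. [15] prove finite sample complexity for all networks definable in an o-minimal structure. The usual margin bounds [3] restrict the size of the weights.

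The last stage of our count is the layer-by-layer partition of [5, 16]. The dimension count in Theorem 3 is related to Sontag's work on points in general position [20]. That work asks when *all* generic sets are shattered, which does not control a random set.

**Relation to zero counting and continuation.** Wronskians are a classical tool for bounding zeros of sums. Kayal and Saha [13] applied them to sums of square roots of polynomials, and Koiran, Portier and Tavenas [14] to sums of products of sparse polynomials. The closest recent result is that of Binyamini, Kiro, Logunov, Novikov and Zakharov [7]. They obtain polynomial bounds on the real zeros of linear combinations of radicals in one variable.

Lemma 2 uses the same classical factorization of a differential operator. Ordering the branches in blocks lets us treat arbitrary algebraic units. The use of valency to control growth follows the tradition of Roytwarf and Yomdin [19]. Continuation by truncated transition matrices is standard in the numerical evaluation of solutions of linear differential equations [11]. Here we use these matrices as low-degree functions of the network parameters, with a single base point for all samples. This is the step that turns one-variable estimates into a capacity bound in any dimension.

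**Limitations.** We have not determined the ordinary VC-dimension, at margin zero and on worst-case inputs, even for one hidden layer. Nor do we treat a wide modReLU layer that follows another nonlinear layer. The space generated by nested square roots and their continuations can have exponential dimension, and the bounds in Lemma 2 are then no longer polynomial. The question of [2] for general deep modReLU networks is therefore not settled here. We have not estimated the constants, and the results are statistical rather than algorithmic.

**Outlook.** The most direct question is whether the dependence on $\delta$ can be removed from Theorem 2. A second is whether the theorem holds for the logistic activation, for which finiteness is classical [17]. That activation satisfies no linear differential equation with rational coefficients, so Lemma 1 would need a substitute.
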